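# One Step of Lag: An Order-Optimal Backup for UCB-Style Search in Generic Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which backup makes bandit-based Monte-Carlo tree search converge fastest on a fixed finite game tree, MDPs included. Suppose that the exploration rule tries a bad action about $f(N)$ times in $N$ visits to a node ($\log N$ for UCB1, $\sqrt N$ for PUCT), and let $f_k$ be the $k$-fold composition of $f$. We (i) introduce LagMPA, a most-played-action backup delayed by one step, whose error probability on every generic game (Bernoulli payoffs, no ties) is $\exp(-\Theta(f_d(n)))$ after $n$ rollouts, for an explicit parameter $d$ of the game; (ii) show that no consistent planner that explores at most this much at each node does better, up to the constant in the exponent; and (iii) show that no averaging backup has this property, including those of UCT, AlphaZero, MaxUCT and MpaUCT. With PUCT and most-played-action recommendation, there is a game of any depth $H\ge4$ on which LagMPA errs with probability $\exp(-\Theta(n^{1/4}))$, while every averaging backup errs with probability at least $\exp(-O(n^{2^{1-H}}))$. On tree-structured MDPs, the lag is unnecessary.

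## Introduction

An online planner simulates possible futures until it is interrupted, and then recommends an action. Monte-Carlo tree search (MCTS) organizes this work around two decisions at each node: which action to sample, and which value to report to the parent.

Feldman and Domshlak (2014) identified these decisions with the exploration and recommendation strategies of a multi-armed bandit (MAB). In their view, the Bellman backup of MaxUCT (Keller and Helmert 2013) recommends the empirically best action, whereas UCT (Kocsis and Szepesvári 2006) does not separate recommendation from exploration. The analogy led them to MpaUCT, which backs up the most played action, and to the suggestion that such algorithms inherit the convergence rates of their bandit counterparts. It also raises a question that they left open: *given the exploration strategy, what is the best backup?*

This question goes back to Coulom (2006), who compared the mean, the maximum and the value of the most played move experimentally. Later proposals include power means (Dam et al. 2020). Formal work has mostly treated one algorithm at a time. Shah, Xie, and Xu (2020) pointed out a gap in the original analysis of UCT and proved polynomial concentration for a polynomial bonus. Coquelin and Munos (2007) and Orseau and Munos (2024) exhibited very long transients on deterministic chains. Arora, Marinov, and Mohri (2021) showed that two levels of UCB-type learners can have nearly linear expected regret, a consequence of the heavy regret tails also studied by Fan and Glynn (2021). We know of no published result that identifies an optimal backup instance by instance.

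We give such a result for finite two-player zero-sum game trees with chance moves. Specifically, we:

- Introduce LagMPA, obtained from the backup of MpaUCT essentially by exchanging two lines, and bound its error on every game in terms of the game's *confirmation depth*;
- Prove a matching lower bound on every generic game, for all consistent planners with the same per-node exploration allowance;
- Construct games of confirmation depth 2 on which every averaging backup converges almost at its worst-case rate, and show that Bellman backups are slow on every generic alternating game of uniform depth without chance or forced moves;
- Show that on generic tree-structured MDPs the backup of MpaUCT is already optimal, and determine when its rate is polynomial.

All rates are asymptotic in the number of rollouts, with the game fixed. The exploration allowance is essential to the optimality claim. Uniform sampling, as in MaxBRUE (Feldman and Domshlak 2014), attains exponential rates by spending a constant fraction of its rollouts on bad actions. Best-arm identification methods (Kaufmann and Koolen 2017; Li, Nguyen, and Jun 2026) are not subject to the allowance either.

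## Background

Constants, including those hidden in $O$, $\Omega$ and $\Theta$, may depend on the game and the algorithm, but never on the samples. The constant $C$ may change between occurrences.

**Games.** A game is a finite tree of depth at most $H$ whose inner nodes belong to Max or Min. The root $s_0$ belongs to Max. An inner node $s$ has at most $K$ actions, and action $a$ leads to a random child drawn from $\mathbb P(\cdot|s,a)$. Different actions have disjoint sets of children. A leaf $z$ yields a random payoff in $[0,1]$ with mean $\mu_z$. An *MDP* is a game without Min nodes. Any finite-horizon MDP takes this form when nodes are histories and payoffs are normalized total rewards.

A *profile* $\pi$ assigns an action to each inner node. Its expected payoffs are $V^\pi(s)$ and $Q^\pi(s,a)$, and the minimax values are $V^*$ and $Q^*$. "Better" means larger at Max nodes and smaller at Min nodes. We assume that some root action is suboptimal, and write $\Delta$ for the smallest nonzero difference between two numbers of the form $Q^\pi(s,a)$.

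A game is *generic* if its payoffs are Bernoulli with means in $(0,1)$, and $Q^\pi(s,a)\ne Q^\pi(s,b)$ for all $\pi$, $s$ and $a\neq b$. The second condition holds for almost all choices of the means.

**Exploration.** Each rollout runs from the root to a leaf. The search maintains counters $n(s)$, $n(s,a)$ and $n(s,a,s')$, node values $\widehat V(s)\in[0,1]$, and action estimates

$$\widehat Q(s,a)=\sum_{s'}\frac{n(s,a,s')}{n(s,a)}\,\widehat V(s').\tag{1}$$

At a leaf, $\widehat V$ is the mean of the observed payoffs. An untried action has a fixed default estimate in $[0,1]$. Max selects an action maximizing $\widehat Q(s,a)+\beta(n(s),n(s,a))$, and Min one minimizing $\widehat Q(s,a)-\beta(n(s),n(s,a))$, with ties broken in a fixed order. The bonus $\beta\in[0,\infty]$ may also depend on $s$ and $a$.

Let $f:[0,\infty)\to[0,\infty)$ be increasing, concave and unbounded, with $f(x)\le x$ and $f(x)=o(x)$. We assume throughout that the bonus has *scale* $f$: for every $\varepsilon\in(0,1]$ there is $\Lambda_\varepsilon\ge1$ such that, for $N\ge\Lambda_\varepsilon$,

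$$m\ge\Lambda_\varepsilon f(N)\ \Rightarrow\ \beta(N,m)\le\varepsilon,\qquad\quad m\le f(N)/\Lambda_\varepsilon\ \Rightarrow\ \beta(N,m)>2.\tag{2}$$

| Exploration | $\beta(N,m)$ | $f(x)$ | $\exp(-\Theta(f_d(n)))$ |
|---|---|---|---|
| UCB1 | $c\sqrt{(\log N)/m}$ | $\log(1+x)$ | $(\log^{(d-1)}n)^{-\Theta(1)}$ |
| Polynomial, $0<\alpha<1$ | $c\sqrt{N^\alpha/m}$ | $\min(x,x^\alpha)$ | $\exp(-\Theta(n^{\alpha^d}))$ |
| PUCT (Silver et al. 2018) | $c_{s,a}\sqrt N/(1+m)$ | $\min(x,\sqrt x)$ | $\exp(-\Theta(n^{2^{-d}}))$ |

*Table 1: Standard bonuses, with arbitrary positive coefficients, and the rates that arise below. Here $\log^{(k)}$ is the $k$-fold logarithm.*

Put $f_0(x)=x$ and $f_{k+1}=f\circ f_k$. We use the following facts without further comment. By concavity, $f_k(\lambda x)\ge\lambda f_k(x)$ for $\lambda\le1$, and $f_k(\lambda x)\le\lambda f_k(x)$ for $\lambda\ge1$. Hence $f_k(y)=o(f_k(x))$ implies $y=o(x)$. Also, $f_{k+1}\le f_k$ and $f_{k+1}=o(f_k)$.

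**Backups.** A backup is a deterministic rule that computes $\widehat V(s)$ from the data collected at and below $s$. We call it *averaging* if it has two properties.

- **(A1)** $\widehat V(s)$ lies between the smallest and the largest current estimate $\widehat Q(s,a)$.
- **(A2)** For every $\varepsilon>0$ there is $\delta>0$ such that, if $n(s)\ge1/\delta$ and an action $b$ with the best estimate has $n(s,b)\ge(1-\delta)n(s)$, then $|\widehat V(s)-\widehat Q(s,b)|\le\varepsilon$.

The MC backup of UCT and AlphaZero takes the mean of the estimates, weighted by their counters. The Bellman backup takes the best estimate. The MPA backup of MpaUCT takes the estimate of the most played action, with ties broken in favor of the better estimate. All three are averaging, as are counter-weighted power means and all convex combinations of these rules.

**Recommendation.** The search recommends either a most played root action (MPA) or an empirically best one (EBA). Let $p_{\rm err}(n)$ be the probability that the recommendation after $n$ rollouts is suboptimal. The expected simple regret is $\Theta(p_{\rm err}(n))$. Let $p_{\rm late}(n)\ge p_{\rm err}(n)$ be the probability that the recommendation is suboptimal at some time $t\ge n$.

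**Sample stacks.** We draw in advance an independent i.i.d. *stack* of successors for each pair $(s,a)$, and of payoffs for each leaf. The value $v_s(N)$ of node $s$ after its $N$-th visit is then a function of the stacks in its subtree alone.

For an integer $M\ge1$, the stacks are *$(M,\xi)$-faithful* to a game if, for every $m\ge M$, the first $m$ entries of each stack have frequencies, or mean payoff, within $\xi$ of the true ones. By Hoeffding's inequality and a union bound,

$$\mathbb P\{\text{the stacks are not }(M,\xi)\text{-faithful}\}\le C_\xi\, e^{-2\xi^2M}.\tag{3}$$

## From MAB to Games

In a bandit, the estimate of a heavily played arm barely moves when the arm is pulled once more. In a game it can collapse, because the opponent has found a refutation deeper in the tree. The MPA backup reports the collapsed value before the node has had a chance to reconsider its choice.

LagMPA, shown in Figure 1, reports instead the estimate *with which the most played action was last selected*. Exchanging its last two lines gives the MPA backup, up to tie-breaking. A related idea, applied to the final choice at the root, is to continue searching until the most played action is also the best valued one (Chaslot et al. 2008).

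```
procedure UPDATE(ρ)
  update the counter and the mean payoff of the leaf of ρ
  for each step ⟨s,a,s'⟩ of ρ, from last to first, do
    increment n(s), n(s,a) and n(s,a,s')
    if n(s,a) = max_b n(s,b) then V̂(s) ← Q̂(s,a)
    recompute Q̂(s,a) by Eq. 1
```

*Figure 1: The LagMPA backup.*

To state its rate, call $(s',a)$ an *improving switch* of $\pi$ if $Q^\pi(s',a)$ is strictly better than $V^\pi(s')$ for the owner of $s'$. For $s'$ in the subtree of $s$, the *distance* of this switch from $s$ is one plus the number of actions on the path from $s$ to $s'$ that differ from $\pi$. A profile is *$j$-stable from $s$* if it has no improving switch at distance at most $j$ from $s$.

The **confirmation depth** $d$ of a game is the least $j$ such that every profile that is $j$-stable from $s_0$ picks an optimal root action. Every profile is 0-stable, and an $H$-stable profile is optimal everywhere, so $1\le d\le H$. Counting deviations in this way is familiar from limited discrepancy search (Harvey and Ginsberg 1995) and from partial forms of subgame perfection (Kalai and Neme 1992; Fudenberg and Levine 2006).

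**Theorem 1** *On every game, LagMPA with MPA recommendation satisfies $p_{\rm late}(n)\le\exp(-\Omega(f_d(n)))$.*

The proof rests on two lemmas. The first holds for any backup and any stacks. Put $\eta=1/(2K\Lambda_1)$.

**Lemma 1** *For every $\varepsilon\in(0,1]$ and all sufficiently large $N$, the following holds. Let $b$ be a most played action after $N$ visits to $s$. Just before the last selection of $b$,*

*(a) $n(s,b)\ge N/(2K)$;*

*(b) $n(s,a)\ge\eta f(N)$ for every action $a$;*

*(c) no estimate at $s$ was better than $\widehat Q(s,b)$ by more than $\varepsilon$.*

**Proof:** At that moment $n(s,b)\ge N/K-1$, which gives (a). Since $f(N)=o(N)$, Eq. 2 makes the bonus of $b$ at most $\varepsilon$. As $b$ was selected, (c) follows, and every bonus at $s$ was at most $1+\varepsilon\le2$. Eq. 2 then gives $n(s,a)>f(N/(2K))/\Lambda_1\ge\eta f(N)$. ∎

The second lemma says that a value reported by LagMPA, even if wrong, is close to the value of a stable profile.

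**Lemma 2** *For every $\varepsilon>0$ there are $\xi>0$ and $C$ such that, for all $M$ and $0\le j\le H$, the following holds for LagMPA after any number of rollouts on $(M,\xi)$-faithful stacks.*

*(a) If $f_j(n(s,a))\ge CM$, then some profile $\pi$ that is $j$-stable from every successor of $(s,a)$ has $|\widehat Q(s,a)-Q^\pi(s,a)|\le\varepsilon$.*

*(b) If $f_j(n(s))\ge CM$, then some profile $\pi$ that is $j$-stable from $s$ has $|\widehat V(s)-V^\pi(s)|\le\varepsilon$. Moreover, each most played action at $s$ is picked by some profile that is $j$-stable from $s$.*

**Proof:** We use induction from the leaves upwards. At each step we invoke the hypothesis with a smaller accuracy $\varepsilon'$, decrease $\xi$ and increase $C$. Note that $f_j(N)\ge CM$ implies $N\ge CM$. At a leaf, (b) therefore follows from faithfulness.

For (a), let $p$ be the smallest positive transition probability, and take $\xi\le p/2$. Each successor $s'$ has $n(s')\ge\frac p2n(s,a)$, so $f_j(n(s'))\ge\frac p2CM$. Combine the profiles that (b) provides for the disjoint subtrees of the successors. By Eq. 1, the error is at most $\varepsilon'$ plus $\xi$ times the number of successors.

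For (b), let $N=n(s)$, let $b$ be a most played action, and take $\varepsilon'\le\varepsilon$ with $4\varepsilon'<\Delta$. Consider the moment just before the last selection of $b$. By Lemma 1, at that moment

$$f_j(n(s,b))\ge\frac{CM}{2K},\qquad\text{and, if }j\ge1,\qquad f_{j-1}(n(s,a))\ge\eta\,CM\ \text{ for all }a.$$

Apply (a) at that moment. It gives a $j$-stable profile below $b$ and, if $j\ge1$, a $(j-1)$-stable profile below each other action. If $j=0$, choose the latter profiles arbitrarily. Join them into a profile $\pi$ with $\pi(s)=b$.

Suppose that $j\geq1$. The distance of a switch below $b$ is the same from $s$ as from the successor, and below another action it is larger by one. So only the switches at $s$ itself remain to be checked. If $s$ is a Max node, Lemma 1(c) gives, with the estimates of that moment,

$$Q^\pi(s,a)\le\widehat Q(s,a)+\varepsilon'\le\widehat Q(s,b)+2\varepsilon'\le Q^\pi(s,b)+3\varepsilon'.\tag{4}$$

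By the definition of $\Delta$, this forces $Q^\pi(s,a)\le Q^\pi(s,b)$. Min nodes are symmetric. Thus $\pi$ is $j$-stable from $s$.

Finally, let $b$ be the action that last wrote to $\widehat V(s)$. It is still most played and has not been selected since, as otherwise there would have been a later write. For this $b$, the current $\widehat V(s)$ is exactly the estimate $\widehat Q(s,b)$ used above, so it is within $\varepsilon'$ of $V^\pi(s)$. ∎

**Proof of Theorem 1:** Take $\xi$ and $C$ from Lemma 2, and put $M=\lfloor f_d(n)/C\rfloor$. On $(M,\xi)$-faithful stacks, at every time $t\ge n$, each most played root action is picked by a $d$-stable profile and is therefore optimal. Eq. 3 completes the proof. ∎

About the counters of successors, this proof uses only $n(s')\ge n(s,a,s')$. Theorem 1 therefore also holds on acyclic game graphs with shared node statistics, where $d$ is that of the unfolded tree.

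We turn to the lower bound. A *planner* is any randomized procedure that issues rollouts and recommends actions, knowing the tree but not the payoff means. Call it *$f$-frugal* if, on every generic game, almost surely its recommendation is eventually optimal and every suboptimal action satisfies $n(s,a)=O(1+f(n(s)))$. Nothing else is assumed about how it explores, backs up or recommends.

**Theorem 2** *On every generic game, every $f$-frugal planner satisfies $p_{\rm err}(n)\ge\exp(-O(f_d(n)))$. LagMPA and all averaging backups are $f$-frugal under either recommendation. In particular, on generic games, LagMPA with MPA recommendation has $p_{\rm err}(n)=\exp(-\Theta(f_d(n)))$.*

We first establish a worst-case guarantee, which is also needed in the next section.

**Lemma 3** *Consider LagMPA or an averaging backup on a game, or a subtree, with a unique optimal action at each node. For every $\varepsilon>0$ there are $\xi>0$ and $C$ such that, for all $M$, on $(M,\xi)$-faithful stacks:*

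*(a) if $s$ has height at most $h$ and $f_h(N)\ge CM$, then $|v_s(N)-V^*(s)|\le\varepsilon$;*

*(b) every suboptimal action has $n(s,a)\le C_M+Cf(n(s))$ at all times, where $C_M$ depends on $M$ but not on the stacks.*

**Proof:** Suppose that $n(s)$ is large and all estimates at $s$ are within $\Delta/4$ of $Q^*$. A suboptimal action then needs a bonus of at least $\Delta/2$ to be selected, which requires

$$n(s,a)<\Lambda_{\Delta/4}\,f(n(s)).\tag{5}$$

For LagMPA, (a) is Lemma 2 with $j=h$. For an averaging backup we use induction on $h$, leaves being immediate. As in Lemma 2(a), the hypothesis makes $\widehat Q(s,a)$ accurate to within $\min(\varepsilon/2,\Delta/4)$ once $f_{h-1}(n(s,a))\ge C'M$, for some $C'$.

Fix $\delta>0$. For $C$ large, Lemma 1(b) shows that this condition holds for all actions whenever $n(s)\ge\delta N$. By Eq. 5, each suboptimal action is selected at most $\delta N+\Lambda_{\Delta/4}f(N)+2\le2\delta N$ times in the first $N$ visits. The optimal action thus has the best estimate and a share of at least $1-2K\delta$. For small $\delta$, (A2) gives (a).

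For either kind of backup, (a), Eq. 1 and Lemma 1(b) make all estimates at $s$ accurate to within $\Delta/4$ once $n(s)$ exceeds a threshold that depends only on $M$. Eq. 5 then gives (b). ∎

**Proof of Theorem 2:** By Eq. 3, the stacks are almost surely $(M,\xi)$-faithful for some $M$. Lemmas 1 and 3 therefore give the frugality claims.

For the lower bound we use a change of measure, as Lai and Robbins (1985) and Bubeck, Munos, and Stoltz (2011) do for bandits. By the definition of $d$, some profile $\pi$ is $(d-1)$-stable from $s_0$ and picks a suboptimal root action. The *level* of a node is the number of deviations from $\pi$ on the path to it.

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme leaf means. We form a second game by changing the leaves of level at least $d$. If the $d$-th deviation on the path to such a leaf is made by Max, its new mean lies in $(0,\mu_{\min})$. Otherwise it lies in $(\mu_{\max},1)$. Almost every such choice gives a generic game, since each tie is the zero set of an affine function of the changed means that is nonzero at their original values.

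We claim that in the second game every node $s$ of level at most $d-1$ has minimax value equal to the original $V^\pi(s)$, with $\pi(s)$ as its unique optimal action. This follows by backward induction. At level $d-1$, the new means make every deviation strictly worse than following $\pi$. At lower levels, the actions have values $Q^\pi(s,a)$, and stability and genericity make $\pi(s)$ strictly best.

Thus, in the second game, the path to any changed leaf contains $d$ suboptimal actions. By frugality there is $C$ such that, for large $n$, the following event has probability at least $1/2$ in that game: the planner recommends $\pi(s_0)$, having drawn at most $Cf_d(n)$ payoffs from changed leaves.

Each such payoff has probability at least $\theta=\min(\mu_{\min},1-\mu_{\max})$ in the original game, and all other observations have the same law in both games. In the original game, the event therefore has probability at least $\frac12\theta^{Cf_d(n)}$, and it is an error. ∎

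## Averaging Backups: Frozen Errors

By Lemma 3 and Eq. 3, averaging backups achieve $p_{\rm late}(n)\le\exp(-\Omega(f_H(n)))$ on generic games. We now show that they can be nearly this slow even when $d=2$.

**Theorem 3** *For every $H\ge4$ there is a generic game of depth $H$, with deterministic transitions, $O(H^2)$ nodes and $d=2$, on which every averaging backup with MPA recommendation satisfies*

$$p_{\rm err}(n)\ge\exp(-O(f_{H-1}(n))).$$

*With EBA recommendation, the same bound holds for $p_{\rm late}(n)$.*

The reason is that an averaging backup passes transient values to the parent. If such a value is unattractive, the parent stops visiting, and the error persists.

Say that $s$ *sinks to $x$ at level $k$* if there is $C$ such that, for all large $N$, with probability at least $\exp(-Cf_k(N))$ there exists $m$ with

$$m\ge N,\qquad f_k(m)\le Cf_k(N),\qquad v_s(m)\le x.\tag{6}$$

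**Lemma 4** *Consider an averaging backup on a generic game with deterministic transitions. Suppose that the optimal root action $a^*$ leads to a node that sinks to $x$ at level $k$, and that $Q^*(s_0,b)>x$ for another action $b$. Then $p_{\rm err}(n)$ under MPA, and $p_{\rm late}(n)$ under EBA, are at least $\exp(-O(f_{k+1}(n)))$.*

**Proof:** Put $\varepsilon=(Q^*(s_0,b)-x)/3$ and $N=\lceil\Lambda_\varepsilon f(n)\rceil$. Require Eq. 6 below $a^*$. Require also that the stacks below $b$ be $(M_0,\xi)$-faithful, with $\xi$ from Lemma 3 and $M_0$ a large constant. These events are independent, so both hold with probability at least $\exp(-O(f_{k+1}(n)))$.

By Lemmas 1 and 3, $\widehat Q(s_0,b)\ge x+2\varepsilon$ after a constant number of rollouts. Before time $n$, if $a^*$ has counter $m$, then its estimate plus bonus is at most $x+\varepsilon$, and it is not selected. Its counter at time $n$ is therefore at most $m$.

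Since $f_k(m)=O(f_{k+1}(n))=o(f_k(n))$, we have $m=o(n)$, and MPA errs at time $n$. By Lemma 1(b), the counter of $a^*$ is unbounded, so it equals $m$ at some time $t\ge n$. At that time EBA errs. ∎

**Proof of Theorem 3:** Call a leaf *high* if its mean is in $(0.8,0.9)$, and *low* if it is in $(0.1,0.2)$. All means are distinct. The game has three kinds of components, with $1\le k\le H-2$.

- The node $c_k$ starts a chain of $k$ Min nodes. At each of them, Min either stops at a high leaf or continues. The means of these high leaves increase along the chain. Continuing at the last node leads to a low leaf $z_k$, and $\mu_{z_1}>\mu_{z_2}>\dots>\mu_{z_{H-2}}$.
- The node $u_0$ is a high leaf, and $u_k$ is a Max node with children $c_k$ and $u_{k-1}$.
- The root chooses between $u_{H-2}$ and a *safe* leaf of mean $1/2$.

The optimal root action leads to $u_{H-2}$, from which Max can reach $u_0$.

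*The confirmation depth is 2.* Let $\pi$ pick the safe leaf. If its line from $u_{H-2}$ ends at a high leaf, it has an improving switch at the root. Otherwise the line ends at some $z_k$, and $\pi$ is 1-stable. In that case every leaf below $u_{k-1}$ has mean above $\mu_{z_k}$, so there is an improving switch at $u_k$, at distance 2.

*A chain can look high and then fall.* We claim that there are $m_*$ and $C$ such that, for every large $N$, there is an integer $N'\ge N$ with $f_k(N')\le Cf_k(N)$ for which

$$v_{c_k}(m)>0.7\ \text{ for }m_*\le m\le N,\qquad v_{c_k}(m)\le0.3\ \text{ for all }m\ge N'\tag{7}$$

holds with probability at least $\exp(-Cf_k(N))$.

Consider the modified chain in which $z_k$ always pays 1. Stopping is uniquely optimal at each of its nodes. Choose $\xi$ for Lemma 3, with $\varepsilon=0.1$, in both chains. Fix a large $M_0$, and require the stacks of the high leaves to be $(M_0,\xi)$-faithful. This has probability at least $1/2$. In the modified chain, Lemma 3(a) gives $v_{c_k}(m)>0.7$ for all $m\ge m_*$, for a constant $m_*$. Lemma 3(b), applied $k$ times, shows that the first $N$ visits sample $z_k$ at most $M=\lceil C_1f_k(N)\rceil$ times, for a constant $C_1$.

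In the true chain, require in addition that the first $M$ payoffs of $z_k$ equal 1, and that the remainder of its stack be $(M_0,\xi/2)$-faithful. This has probability at least $\frac12\mu_{z_k}^M$. The first $N$ visits now coincide with those in the modified chain, which gives the first half of Eq. 7. The full stacks are $(\lceil2M/\xi\rceil+M_0,\xi)$-faithful to the true chain, whose value is below $0.2$. Lemma 3(a) gives the second half.

*Each chain adds one level.* Put $\varepsilon=1/(10H)$ and $x_k=0.3+k\varepsilon$. We show by induction that $u_k$ sinks to $x_k$ at level $k$. For $k=0$, require the first $N$ payoffs to be 0.

For $k\ge1$, require Eq. 7. Independently, require Eq. 6 for $u_{k-1}$, at level $k-1$ and with $\lceil\Lambda_\varepsilon f(2N')\rceil$ in place of $N$. Since

$$f_{k-1}\big(\lceil\Lambda_\varepsilon f(2N')\rceil\big)=O(f_k(N))\,,$$

both events hold with probability at least $\exp(-O(f_k(N)))$. We obtain $m_1\ge\Lambda_\varepsilon f(2N')$ with $f_{k-1}(m_1)=O(f_k(N))$ and $v_{u_{k-1}}(m_1)\le x_{k-1}$. Put $m_2=\max(N',m_1)$, so that $v_{c_k}(m_2)\le x_{k-1}$ as well.

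Consider the first visit to $u_k$ that selects $u_{k-1}$ when its counter is already $m_1$, or $c_k$ when its counter is already $m_2$. Let $t$ be the number of earlier visits. Then $m_1\le t\le2m_2$.

We have $m_1\ge\Lambda_\varepsilon f(2m_2)$. If $m_2=N'$, this holds by construction, and if $m_2=m_1$, it holds because $m_1$ is large and $f(x)=o(x)$. So the selected action has bonus at most $\varepsilon$ and estimate at most $x_{k-1}$. Since it was selected, *both* estimates at $u_k$ are at most $x_k$. By (A1), $v_{u_k}(t)\le x_k$.

As $t$ is large, Lemma 1(b) puts the counter of $c_k$ above $m_*$. Its estimate is below $0.7$, so by Eq. 7 this counter exceeds $N$. Hence $t>N$. Finally, $f_k(t)\le2f_k(m_2)=O(f_k(N))$, which completes the induction.

Since $x_{H-2}<1/2$, Lemma 4 proves the theorem. ∎

The construction imposes only strict inequalities on the means, so it survives small perturbations. Inserting forced moves makes the players alternate and at most doubles the depth. LagMPA escapes the argument at the use of (A1): after $c_k$ falls, $u_k$ keeps reporting its old value until a most played action wins a selection.

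For Bellman backups, no special construction is needed.

**Theorem 4** *Consider any generic game with deterministic transitions, alternating players, at least two actions at each inner node, and all leaves at depth $H$. Bellman backups with MPA recommendation satisfy $p_{\rm err}(n)\ge\exp(-O(f_{\lfloor H/2\rfloor+1}(n)))$.*

This includes games with $d=1$, such as those in which every leaf below the best root action beats every other leaf.

**Proof:** Fix $\varepsilon<\mu_{\min}/H$. Take $\xi$ from Lemma 3, and $M_0$ such that the stacks are $(M_0,\xi)$-faithful with probability at least $1/2$. Call the stacks below $s$ *$N$-regular* if the first $N$ visits to $s$ run exactly as they do on some $(M_0,\xi)$-faithful stacks.

Let $s$ have height $h$, with $k$ Min nodes on each path from $s$ to a leaf, counting $s$ itself. We show by induction that $s$ sinks to $(h+1)\varepsilon$ at level $k$, even if $N$-regularity is added to the event in Eq. 6.

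At a leaf, require the first $N$ entries to begin a faithful stack, and the next $\lceil N/\varepsilon\rceil$ entries to be 0.

At a Max node, apply the hypothesis to each child with the same $N$, obtaining counters $m_a$. The node is then $N$-regular. Let $t$ be the number of visits before the first one that selects an action $a$ with counter $m_a$. Then $N\le t\le\sum_am_a$, so $f_k(t)=O(f_k(N))$. It follows that $f_k(f(t))=f(f_k(t))=o(f_k(N))$, and so $f(t)=o(N)$. The selected action therefore has bonus at most $\varepsilon$, and all estimates at $s$ are at most $h\varepsilon+\varepsilon$.

At a Min node, choose a suboptimal action $a$. Apply the hypothesis to its child with $N_a=\lceil C_{M_0}+Cf(N)\rceil+1$, using the constants of Lemma 3(b), and obtain a counter $m_a\ge N_a$. Require the stacks of the other children to be faithful. All this has probability at least $\exp(-O(f_{k-1}(N_a)))=\exp(-O(f_k(N)))$.

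On faithful stacks, $a$ is selected fewer than $N_a$ times in $N$ visits. Hence $s$ is $N$-regular, and the counter of $a$ first reaches $m_a$ at some visit $t>N$. Lemma 1(b) gives $\eta f(t-1)\le m_a$, so $f_k(t)=O(f_k(N))$. The Bellman backup takes the minimum, so $v_s(t)\le h\varepsilon$.

Each child of the root therefore sinks to $H\varepsilon<\mu_{\min}$ at level $\lfloor H/2\rfloor$, and Lemma 4 applies. ∎

## From Games Back to MDPs

Without an opponent, the estimate of a heavily played action cannot collapse under the MPA backup, and the lag is not needed.

**Theorem 5** *(a) On every tree-structured MDP, the MPA backup with either recommendation satisfies $p_{\rm late}(n)\le\exp(-\Omega(f_d(n)))$.*

*(b) For every $H\ge2$ there is a generic MDP of depth $H$ with $d=1$ on which the Bellman backup with EBA recommendation satisfies $p_{\rm late}(n)\ge\exp(-O(f_H(n)))$.*

**Proof:** For (a), we first prove a sub-claim by induction from the leaves. For every $\varepsilon>0$, and on any stacks, a visit lowers the estimate of a node or an action by at most $\varepsilon$ once its counter is large enough.

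At a leaf this is clear. Let $q(m)$ be the estimate of an action after $m$ selections, and suppose that the $m$-th selection makes the $i$-th visit to the successor $s'$. By Eq. 1,

$$mq(m)-(m-1)q(m-1)=iv_{s'}(i)-(i-1)v_{s'}(i-1)\ge-\max(i_0,\varepsilon'm),$$

where $i_0$ is the threshold that the hypothesis gives for accuracy $\varepsilon'$. Thus $q(m)\ge q(m-1)-\varepsilon'-(i_0+1)/m$.

At a node, let $a$ be the selected action. If the new value is not taken from $a$, then the action that supplied the old value is still most played and its estimate is unchanged. By the tie-breaking rule, the value has not decreased. If the new value is taken from $a$, then $a$ is most played. By Lemma 1 its counter is large, and its previous estimate was at least the old node value minus $\varepsilon'$. The bound for actions completes the induction.

Lemma 2 now holds for the MPA backup. In its node step, choose the profile below $b$ to match the *current* estimate of $b$. By the sub-claim, this adds at most $\varepsilon'$ to the right side of Eq. 4, which is harmless because $4\varepsilon'<\Delta$. The proof of Theorem 1 then covers MPA recommendation.

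For EBA, suppose that the stacks are $(M,\xi)$-faithful, and that a suboptimal action has the best estimate at a time $t$ with $f_d(t)\ge CM/\eta$. By Lemmas 1(b) and 2(a), each root estimate is within $\Delta/3$ of the value of a $(d-1)$-stable profile below that action. Let $w$ be the largest $Q^*$-value of a suboptimal root action. In an MDP $Q^\pi\le Q^*$, so the best estimate is at most $w+\Delta/3$. The profiles below the optimal root actions therefore have value at most $w+2\Delta/3$, and hence at most $w$.

Keep these profiles, play optimally below all suboptimal root actions, and pick a suboptimal root action of value $w$. The resulting profile is $d$-stable, contradicting the definition of $d$. Eq. 3, with $M=\lfloor\eta f_d(n)/C\rfloor$, proves (a).

For (b), let the root choose between a leaf of mean $1/2$ and a chain of $H-1$ Max nodes. Each node of the chain stops at a low leaf or continues, and continuing at the last node leads to a low leaf $z$. The means decrease along the chain, with $\mu_z$ the smallest. Clearly $d=1$.

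Require all stacks except that of $z$ to be $(M_0,\xi)$-faithful, for a small $\xi$ and a large constant $M_0$. If $z$ always paid 0, Lemma 3(b) would bound its counter at time $n$ by some $M=O(f_H(n))$. Require its stack to begin with $M$ zeros followed by $2M$ ones. These requirements have probability at least $\exp(-O(f_H(n)))$.

By Lemma 1(b), the counter of $z$ reaches $3M$, and it does so after time $n$. At that moment Bellman backups give the chain an estimate of at least $2/3$, and EBA errs. ∎

The errors in (b) may be short-lived, which is why that part concerns $p_{\rm late}$ only.

Theorems 2 and 5(a) determine the rate of MpaUCT on generic tree-structured MDPs: it is $(\log^{(d-1)}n)^{-\Theta(1)}$. The polynomial rate suggested by Feldman and Domshlak (2014) thus holds exactly when $d=1$. Their choice of backup is nevertheless justified, since on these MDPs no planner with logarithmic per-node exploration improves on it beyond the constant in the exponent.

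## Summary

For a given exploration scale $f$, the best error rate that an $f$-frugal planner can achieve on a generic game is $\exp(-\Theta(f_d(n)))$, where $d$ is the confirmation depth. LagMPA attains this rate without knowing $d$, and at the same cost per rollout as the MPA backup. No averaging backup attains it on all generic games, and the loss can be as large as that from $f_2$ to $f_{H-1}$. On tree-structured MDPs, the original MPA backup suffices.

These results are asymptotic. We have not optimized the constants or evaluated LagMPA experimentally. The upper bound for LagMPA also covers ties and transpositions, and matching lower bounds in those settings remain to be found.
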